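# Equilibrium capacity of deep and modular Hopfield networks and intersections of random walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hopfield networks made of modules of $n$ neurons, coupled through a symmetric, lazy, vertex-transitive Markov kernel and storing $\alpha n$ random binary patterns, in the limit $n\to\infty$. At every inverse temperature $\beta=1+\tau>1$, the load up to which the modules retrieve at equilibrium is, within universal constants, the inverse of the expected number of intersections of two random walks on the modules, killed at rate $\min(\tau,1/2)$. As $\tau\downarrow0$ we find, uniformly over these architectures, the exact asymptotics of the load at which the mean squared overlap drops from order $\tau$ to $o(\tau)$. For one module this load is about $0.148\,\tau^2$, as predicted by Amit, Gutfreund and Sompolinsky. For a periodic deep Hopfield network of depth much larger than $\tau^{-1/2}$ it is about $0.35\,\tau^{3/2}$, so depth changes the exponent. On $d$-dimensional tori whose size diverges first, it stays positive at the critical temperature exactly when $d\ge5$. Nothing is assumed about replica symmetry or its breaking.

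## 1 Introduction

A Boltzmann machine with Gaussian hidden units is equivalent to a Hopfield network. Agliari, Albanese, Alemanno and Fachechi [1] extended this correspondence to deep machines. Their deep Hopfield network (DHN) is a chain of layers, with Hebbian couplings inside each layer and between consecutive ones. They gave expressions for its pressure under replica-symmetric (RS) and one-step replica-symmetry-breaking assumptions. This leaves open how many patterns such a network can recognize, and whether depth helps.

For one layer, the phase diagram was predicted in [3]. In particular, retrieval states should become the equilibrium states at $\beta\simeq1+2.6\sqrt\alpha$ for small load $\alpha$. Retrieval is proved for $\alpha$ below a small multiple of $\min\{(\beta-1)^2,1\}$ (see, e.g., [6,7,16]). The limit pressure was recently shown to exist [4] and identified by a variational formula [2], alongside formulas for non-convex vector spin glasses [9]. The value $2.6$ appears in [2] as an expectation. For structured networks there are error-correction bounds under connectivity assumptions [12], and non-rigorous RS computations involving the spectrum of the connectivity matrix [8,13]. To our knowledge, no two-sided law for the capacity of these networks as a function of temperature has been proved.

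Here we prove such a law. We take modules of equal width $n$, coupled by a symmetric Markov kernel $P$ that is vertex-transitive and has holding probability at least $1/2$. The limit $n\to\infty$ is always taken first. Retrieval refers to the Gibbs measure and is measured module by module. Let $I(s)$ be the expected number of intersections of two $P$-walks with a common starting point, killed at rate $s$, and let $\tau=\beta-1>0$. Theorem 2 shows that the capacity is $1/I(\min(\tau,\frac12))$ up to universal constants. Theorem 1 locates the threshold exactly as $\tau\downarrow0$: it is asymptotic to the supremum of the loads for which
$$\int_0^s\Big[(\tau+t)\big(1-\alpha I(t)\big)_+-\tfrac32t\Big]dt>0\quad\text{for some }s\le2\tau .$$
Below this load the mean squared overlap is of order $\tau$, and above it the overlap is $o(\tau)$.

Next, we apply this rule to a ring of $K$ layers near the critical temperature. If $K\ll\tau^{-1/2}$, the ring stores asymptotically as many patterns as the fully connected network on all $Kn$ neurons, although for $K\ge3$ it has only a fraction $3/K$ of the synapses. If $K\gg\tau^{-1/2}$, the capacity saturates at about $0.35\,\tau^{3/2}$. The same value holds for the open chain of [1], with equal widths, when $K\gg\tau^{-2}$.

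The rule above is what an expansion of the RS theory suggests. Two difficulties stand in the way of a proof: the competing phase is a spin glass, and the overlaps need not be uniform across modules. In Sec. 2 we bound the susceptibility in every phase, using a rotation identity. In Sec. 3 we compute the pressure to order $\tau^2$ and show that non-uniform profiles gain nothing at that order. The theorems are proved in Sec. 4.

## 2 The susceptibility of modular networks

We introduce the model in Sec. 2.1 and separate the retrieved patterns from the slow noise in Sec. 2.2. In Secs. 2.3–2.4 we bound the response of the noise to an external field.

### 2.1 Definitions

**Definition 1.** An *architecture* is a symmetric stochastic matrix $P$ on a set $V$ of $K$ modules, with $P_{pp}\ge1/2$, that is invariant under a group acting transitively on $V$. In particular $0\preceq P\preceq1$. We write $\nu$ for the empirical law of its eigenvalues, $r_l=(P^l)_{pp}$ for its return probabilities, and $\mathcal E(x)=x\cdot(1-P)x$ for its Dirichlet form. The entries $x_p$ may be vectors.

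**Definition 2.** Module $p$ carries neurons $\sigma^p\in\{-1,1\}^n$. Let $\alpha>0$ and $L=\lfloor\alpha n\rfloor$, and let $\xi_i^{\mu,p}$, $\mu\le L$, be independent Rademacher variables. The Mattis magnetizations and the partition function are
$$m_\mu^p=\frac1n\sum_{i=1}^n\xi_i^{\mu,p}\sigma_i^p,\qquad Z=\mathbb E_\sigma\exp\Big(\frac{\beta n}2\sum_{\mu=1}^L\sum_{p,p'}P_{pp'}m_\mu^pm_\mu^{p'}\Big),\tag{2.1}$$
where $\mathbb E_\sigma$ is the uniform average. Throughout, $\beta=1+\tau>1$ and $B=\beta P$.

**Remark 1.** The *ring* is given by $x\cdot Px=\frac14\sum_{p\in\mathbb Z/K}(x_p+x_{p+1})^2$. Deleting one term gives the *open chain*. This is the DHN of [1] with $K$ equal layers, the inverse temperature used there being $K\beta/4$. The architecture with $K=1$ is the Hopfield model.

**Definition 3.** The retrieval order parameter is
$$M(\sigma)=\frac1K\sum_p\max_\mu\,(m_\mu^p)^2 .$$
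An event holds *with high probability* (w.h.p.) if its probability, under the joint law of the disorder and a Gibbs sample, tends to one as $n\to\infty$. We say that *all magnetizations vanish* if $\max_{\mu,p}|m_\mu^p|\to0$ in probability. The positive root of $m=\tanh\beta m$ is denoted by $m_*$. It satisfies $m_*^2<3\tau$, and $m_*^2\sim3\tau$ as $\tau\downarrow0$.

**Definition 4.** Let $\varphi(x)=x/(1-x)$. For $0<s<1$ the *intersection number* is
$$I(s)=\sum_{j,k\ge1}(1-s)^{j+k}r_{j+k}=\int\varphi\big((1-s)a\big)^2\,\nu(da).\tag{2.2}$$

Thus $I(s)$ is the mean number of pairs of positive times at which two independent walks occupy the same module, when they start together and are killed with probability $s$ at each step. The function $I$ is decreasing and convex, and
$$\frac{(1-s)^2}4\le I(s)\le\frac1{s^2},\qquad \frac{s^2I(s)}{(1-s)^2}\ \text{ is nondecreasing.}\tag{2.3}$$

### 2.2 Signal and slow noise

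**Definition 5.** Let $g^p$ be independent $L\times n$ standard Gaussian matrices. The *slow noise* is the matrix $J$ with blocks $J^{pp'}=n^{-1}B_{pp'}(g^p)^{\mathsf T}g^{p'}$. For a random field $b\in\mathbb R^{Kn}$ independent of $J$, consider the quenched pressure
$$\lim_{n\to\infty}\frac1n\,\mathbb E\log\mathbb E_\sigma\exp\big(\tfrac12\sigma\cdot J\sigma+b\cdot\sigma\big).$$
We call it $f(h)$ when $b_i^p=h_p\cdot\zeta_i^p$, where $h\in(\mathbb R^k)^V$ and the $\zeta_i^p$ are independent and uniform on $\{-1,1\}^k$. We call it $f_G(\eta)$ when the $b_i^p$ are independent $\mathcal N(0,\eta_p)$ variables. Finally, we set
$$\Psi(m)=f(Bm)-\tfrac12m\cdot Bm,\qquad A=\sup_k\sup_{m\in(\mathbb R^k)^V}\Psi(m).\tag{2.4}$$

By equicontinuity, every subsequence of widths has a further subsequence along which all these limits exist, and we work along one. Our bounds do not depend on this choice, so the conclusions on the magnetizations hold along the full sequence.

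We use standard concentration inequalities [17] freely. In particular, $\|J\|\le\beta(2+\sqrt\alpha)^2$ w.h.p. The pressures concentrate, as do the extreme eigenvalues of $D-J$ and the normalized block traces of smooth functions of it, for deterministic diagonal $D$.

**Lemma 1.** Let $\eta_p=|h_p|^2$. For a universal $C$,
$$f(h)\le f_G\big(\tfrac\pi2\eta\big),\qquad f(h)\le f_G(\eta)+\frac16\sum_{p,\mu}(h_p^\mu)^4+C\sum_p\eta_p^3 .\tag{2.5}$$
If $t$ is supported on module $p$, then $f(h+t)-f(h)\le|t|\tanh(|h_p|+|t|)$. In particular $A<\infty$.

*Proof.* For a standard Gaussian $z$ we have $\operatorname{sign}z=\sqrt{\pi/2}\;\mathbb E[z\mid\operatorname{sign}z]$, so Jensen's inequality gives the first bound.

As a function of the field $x$ at one site, the log-partition function is $\log\cosh(x+c)$ plus a constant. Its fourth derivative is at least $-2$ and its sixth derivative is bounded. The fourth moments of Rademacher and Gaussian variables are $1$ and $3$. Replacing the variables one at a time and using Taylor's formula gives the second bound.

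Finally, the gradient in $h_p$ is an average of vectors $\mathbb E[\zeta\tanh(h_p\cdot\zeta+c)]$, with $c$ independent of $\zeta$. By symmetry we may replace $\tanh(x+c)$ by its odd part in $x$, whose modulus is at most $|\tanh x|$. Bessel's inequality and the concavity of $u\mapsto\tanh^2\sqrt u$ then bound the norm of the gradient by $\tanh|h_p|$. ∎

The next reduction follows the idea of [2]: keep finitely many binary patterns and make the others Gaussian. We need a version that also locates the Gibbs measure.

**Proposition 1.** For every $\varepsilon>0$ there is $k$ such that w.h.p. some set $\mathcal C$ of $k$ patterns, with profile $m=(m_p)_{p\in V}$, $m_p=(m_\mu^p)_{\mu\in\mathcal C}$, satisfies:

1. $|m_\mu^p|\le\varepsilon$ for all $\mu\notin\mathcal C$ and all $p$;
2. $f(h)-h\cdot m+\frac12m\cdot Bm\ge A-\varepsilon$ for $h=m$ and for $h=Bm$;
3. $|m_p|\le\min\{m_*,|(Bm)_p|\}+\varepsilon$ for all $p$.

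The same holds for the open chain.

*Proof.* Here $C$ depends only on $K,\alpha,\beta$. Let $\vartheta$ be smooth and even, with $\vartheta(t)=t^2/2$ on $[-1,1]$, $0\le\vartheta''\le1$, and $\vartheta''=0$ outside $[-2,2]$. On $\mathbb R^V$ put $e(x)=\frac12x\cdot Bx$ and $e_\delta=\delta^2\vartheta(\sqrt{2e}/\delta)$. Then $e_\delta$ is convex and $e_\delta\le e$, with equality if $\beta|x|^2\le\delta^2$. Its first three derivatives are bounded by $C\min(|x|,\delta)$, $C$ and $C/\delta$. With $m_\mu=(m_\mu^p)_p$, define
$$Z_{\mathcal C}(h)=\mathbb E_\sigma\exp\Big(nh\cdot m+n\sum_{\mu\notin\mathcal C}e_\delta(m_\mu)\Big).$$
We claim that for fixed $k,h,\delta$, outside an event of exponentially small probability,
$$\big|n^{-1}\log Z_{\mathcal C}(h)-f(h)\big|\le C\delta.\tag{2.6}$$

Outside such an event, all pattern matrices have norm at most $C_0\sqrt n$, where $C_0=2+\sqrt\alpha$. Then $\sum_\mu(m_\mu^p)^2\le C_0^2$ for every $\sigma$. On this convex set of matrices, $\log Z_{\mathcal C}$ is convex and $O(\sqrt n)$-Lipschitz. Talagrand's inequality, applied to a convex Lipschitz extension, reduces (2.6) to its version in expectation.

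Now interpolate the patterns outside $\mathcal C$ as $\sqrt t\,\xi+\sqrt{1-t}\,g$. The third derivative of $\log Z_{\mathcal C}$ in one entry of pattern $\mu$ is bounded by
$$C\big(\delta\langle|m_\mu|^2\rangle+\delta/n+1/(\delta n^2)\big),$$
where $\langle\cdot\rangle$ is the Gibbs average. A bounded change of that entry alters the Gibbs weights by bounded factors. Approximate integration by parts, summed over the entries, therefore bounds the total change of $\mathbb E\log Z_{\mathcal C}$ by $C\delta n+C/\delta$.

With Gaussian patterns and energy $e$, each vector $(m_\mu^p)_{\mu\notin\mathcal C}$ has a rotation-invariant law and w.h.p. a bounded norm. Its largest entry thus tends to zero, so $e$ and $e_\delta$ give the same pressure. Restoring the $k$ missing Gaussian patterns changes $\mathbb E\log Z_{\mathcal C}$ by $O(k)$, by Jensen's inequality and exchangeability. This proves (2.6).

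Choose $m^\circ$ with $\Psi(m^\circ)\ge A-\delta$. Bounding $e$ below by its tangents at $m^\circ$ and using (2.6) gives $Z\ge e^{n(A-C\delta)}$.

Next take $k=\lceil\beta KC_0^2/\delta^2\rceil$. Every configuration has $\beta|m_\mu|^2\le\delta^2$ outside some set $\mathcal C$ of size $k$. There are at most $L^k$ such sets, so (2.6) holds for all of them at once, and for all $h$ in a fine finite net of $\{\max_p|h_p|\le\beta C_0+1\}$. Cover the possible profiles by finitely many small cells. For each $h$ in the net, the configurations whose profile lies in the cell of $m$ have total weight at most
$$\exp n\big(f(h)-h\cdot m+\tfrac12m\cdot Bm+C\delta\big).$$
For small $\delta$ this proves item 1, and item 2 for all $h$ in the stated range.

Apply item 2 with $h=Bm+t$, where $t=\sqrt\varepsilon\,m_p/|m_p|$ is supported on module $p$. Since $A\ge\Psi(m)$, we get $t\cdot m\le f(Bm+t)-f(Bm)+\varepsilon$. By Lemma 1,
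$$|m_p|\le\tanh\big(|(Bm)_p|+\sqrt\varepsilon\big)+\sqrt\varepsilon .$$
As $|(Bm)_p|\le\beta\max_{p'}|m_{p'}|$, item 3 follows after decreasing $\varepsilon$. We used only that $P$ is positive semidefinite and substochastic. ∎

### 2.3 The resolvent of the slow noise

**Definition 6.** For $\chi\in(0,\infty)^V$ put $X=\operatorname{diag}\chi$ and $T=X^{1/2}BX^{1/2}$. If $\|T\|<1$, define
$$G=(1-BX)^{-1}B,\qquad S_{pp'}=\alpha\chi_p\chi_{p'}G_{pp'}^2=\alpha\big(\varphi(T)_{pp'}\big)^2,\qquad D_p(\chi)=\frac1{\chi_p}+\alpha G_{pp}.$$
We call $\chi$ *stable* if $\|T\|<1$ and $\|S\|<1$.

The Jacobian of $\chi\mapsto D(\chi)$ is $-X^{-1}(1-S)X^{-1}$. For the constant vector $\chi=(1-s)/\beta$ we have $T=(1-s)P$, and every row of $S$ sums to $\alpha I(s)$. This is how the intersection number enters.

A vector $D\in\mathbb R^V$ acts on $\mathbb R^{Kn}$ as a diagonal matrix. We write $\Pi_p$ for the projection on module $p$. The proof of the next lemma uses Chevet's comparison [10] and the leave-one-out method of [15].

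**Lemma 2.** (a) Let $\chi$ be stable, $D=D(\chi)$ and $R=(D-J)^{-1}$. For some $c>0$, w.h.p. $D-J\succeq c$. In probability, $n^{-1}\operatorname{tr}\Pi_pR\to\chi_p$ and $n^{-1}\operatorname{tr}\Pi_pR^2\to v_p$, where
$$(1-S)X^{-1}v=\chi.\tag{2.7}$$
Moreover,
$$-\frac1n\log\det(D-J)\to\sum_p(\log\chi_p+1-D_p\chi_p)-\alpha\log\det(1-T).\tag{2.8}$$

(b) Let $D\in\mathbb R^V$. Suppose that along a subsequence, for each $t>0$, the number of negative eigenvalues of $D+t-J$ is $o(n)$ in probability. Then for each $t>0$ we have $D+t=D(\chi(t))$ with $\chi(t)$ stable.

*Proof. Step 1: if $\|T\|<1$, then $\lambda_{\max}(J-D(\chi))\le o(1)$.* For $z\in(\mathbb R^L)^V$ write $u=B^{1/2}z$. For a unit vector $x$,
$$\tfrac12x\cdot Jx=\sup_z\Big\{n^{-1/2}\sum_pu_p\cdot g^px^p-\tfrac12|z|^2\Big\}.$$
Subtract $\frac12x\cdot D(\chi)x$ and take the expected supremum over $x$ and $z$. It can only increase if we add to $u_p\cdot g^px^p$ an independent standard Gaussian times $|u_p||x^p|$. By Slepian's lemma, it increases again if this sum is replaced by $|u_p|\,b_p\cdot x^p+|x^p|\,b'_p\cdot u_p$, with independent standard Gaussian vectors $b_p,b_p'$. Now use
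$$n^{-1/2}|u_p|\,b_p\cdot x^p\le\tfrac12\chi_p|u_p|^2+\frac{|b_p|^2|x^p|^2}{2n\chi_p}$$
and maximize over $z$. The result is
$$\sum_p\frac{|b_p|^2|x^p|^2}{2n\chi_p}+\frac1{2n}\sum_{p,p'}G_{pp'}|x^p||x^{p'}|\,b'_p\cdot b'_{p'}-\tfrac12x\cdot D(\chi)x,$$
which tends to zero in mean, uniformly in $x$.

*Step 2: if $D-J\succeq c>0$ w.h.p., then $D=D(\chi)$ for a unique stable $\chi$, and the traces converge as in (a).* Let $\chi_p>0$ be subsequential limits of $n^{-1}\operatorname{tr}\Pi_pR$. Write $J=\sum_\mu Y_\mu BY_\mu^{\mathsf T}$, where column $p$ of $Y_\mu$ is row $\mu$ of $g^p/\sqrt n$, placed in module $p$. Let $R_\mu$ be the resolvent with pattern $\mu$ removed.

By independence, $Y_\mu^{\mathsf T}\Pi_pR_\mu Y_\mu\to\chi_pe_pe_p^{\mathsf T}$. The gap gives $Y_\mu BY_\mu^{\mathsf T}\preceq(1-c')R_\mu^{-1}$ for some $c'>0$, so $\|T\|<1$. Since
$$RY_\mu=R_\mu Y_\mu(1-BY_\mu^{\mathsf T}R_\mu Y_\mu)^{-1},$$
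summing over $\mu$ yields $n^{-1}\operatorname{tr}\Pi_pRJ\to\alpha\chi_pG_{pp}$. The identity $R(D-J)=1$ then reads $D=D(\chi)$.

Apply this to $D+t$ and differentiate at $t=0$ to get (2.7), with $v$ positive. As $S$ has nonnegative entries, the Perron–Frobenius theorem gives $\|S\|<1$.

For uniqueness, let $\chi,\chi'$ be stable with $D(\chi)=D(\chi')$. From $G-G'=G(X-X')G'$, the vector with entries $(\chi_p-\chi'_p)/\sqrt{\chi_p\chi'_p}$ is fixed by the matrix with entries $(S_{pp'}S'_{pp'})^{1/2}$. By Cauchy–Schwarz this matrix has norm less than one, so $\chi=\chi'$.

*Step 3: proof of (a).* The Jacobian is invertible at $\chi$. So for small $c$ we have $D(\chi)-2c=D(\chi')$ with $\chi'$ near $\chi$. Step 1 gives the gap and Step 2 gives the traces. Along the ray $D+t$, both sides of (2.8) have derivative $-\sum_p\chi_p(t)$, and both equal $-K\log t+o(1)$ as $t\to\infty$.

*Step 4: proof of (b).* Pass to a subsequence with $\lambda_{\max}(J-D)\to t_0$. Step 2 applies for $t>t_0$, so we must exclude $t_0>0$. For such $t$ the $o(n)$ exceptional eigenvalues do not affect normalized traces. Hence $\sum_p\chi_p(t)\le K/t$ and $\sum_pv_p(t)\le K/t^2$. Also $\alpha G_{pp}\le D_p+t$.

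If $t_0>0$, we may therefore let $t\downarrow t_0$. The limit satisfies $\|T\|<1$ and (2.7), so it is stable. By (a), $D+t_0-J$ has a gap, which contradicts the definition of $t_0$. ∎

### 2.4 The susceptibility bound

**Proposition 2.** For all $\alpha$, $\beta$ and $\eta\in[0,\infty)^V$,
$$f_G(\eta)-f_G(0)\le\tfrac12\sup\{\chi\cdot\eta:\ \chi\in(0,1]^V\text{ stable}\}.$$

*Proof.* At finite $n$, Gaussian integration by parts gives $2\partial_pf_G=n^{-1}\sum_i\mathbb E(1-\langle\sigma_i^p\rangle^2)\in[0,1]$. So $f_G$ is Lipschitz. It suffices to show that, at each point of differentiability $\eta\in(0,\infty)^V$, the vector $2\nabla f_G(\eta)$ is an increasing limit of stable vectors. Constants may depend on $K,\alpha,\beta,\eta$.

*Step 1: linear observables concentrate at a nearby field.* Let $O$ be a Haar element of $SO(n)^V$, put $x=O\sigma$, and define
$$F(b)=\frac1n\,\mathbb E_O\log\mathbb E_\sigma\exp\big(\tfrac12x\cdot Jx+b\cdot x\big).\tag{2.9}$$
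Let $b$ be the Gaussian field with variances $\eta$. The law of $(J,b)$ is invariant under $SO(n)^V$, so $F(b)\to f_G(\eta)$ in probability.

Fix $(J,b)$ with $\|J\|\le C$ and $|b|\le C\sqrt n$. Set $\epsilon=n^{-1/8}$ and let $b'$ maximize $F(b')-|b'-b|^2/(2\epsilon n)$. Write $[\,\cdot\,]=\mathbb E_O\langle\cdot\rangle$ for the average at field $b'$, and $\bar x=[x]$. Then $b'=b+\epsilon\bar x$. Convexity and maximality give, for every $u$,
$$0\le F(b'+u)-F(b')-\frac{\bar x\cdot u}n\le\frac{|u|^2}{2\epsilon n}.\tag{2.10}$$

Let $|u|\le\sqrt n$ and $t=n^{-1/4}$. By Jensen's inequality,
$$\langle|u\cdot(x-\bar x)|\rangle\le t^{-1}\log\sum_\pm\langle e^{\pm tu\cdot(x-\bar x)}\rangle .$$
Each $\log\langle e^{\pm tu\cdot(x-\bar x)}\rangle$ has $O$-mean at most $t^2n/(2\epsilon)$, by (2.10). Its variance is at most $Cn$, by the Poincaré inequality on $SO(n)^V$. Therefore
$$\sup_{|u|\le\sqrt n}\big[|u\cdot(x-\bar x)|\big]=o(n).\tag{2.11}$$

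*Step 2: a rotation identity.* Let $u$ be supported on module $p$, let $i$ be a site of that module, and put $H=Jx+b'$. Haar measure is invariant under the rotations generated by $e_iu^{\mathsf T}-ue_i^{\mathsf T}$. So the derivative of $\langle x_i\rangle$ along them has mean zero:
$$0=\Big[u\cdot x-u_ix_i+(x_i-\langle x_i\rangle)\big(H_i\,u\cdot x-x_i\,u\cdot H\big)\Big].$$
Summing over $i$ gives $[(1-\frac1n+\kappa_p)\,u\cdot x]=[\rho_p\,u\cdot H]$, where
$$\kappa_p=\frac1n(x-\langle x\rangle)^p\cdot H^p,\qquad\rho_p=\frac1n(x-\langle x\rangle)^p\cdot x^p$$
are bounded.

Now $\langle\rho_p\rangle$ is the average Gibbs variance of the spins $\sigma_i^p$. Given the other spins, the variance of $\sigma_i^p$ is $\operatorname{sech}^2$ of its local field. The squares of the local fields sum to at most $Cn$ in every configuration. Hence $[\rho_p]\ge c>0$. By (2.11), the bounded vector $D^{(n)}_p=(1+[\kappa_p])/[\rho_p]$ satisfies
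$$|(D^{(n)}-J)\bar x-b|=o(\sqrt n).$$

Let $D$ be a point in the support of a subsequential limit law of $D^{(n)}$. For every $\delta>0$, with probability bounded away from zero along that subsequence,
$$|(D-J)\bar x-b|\le\delta\sqrt n.\tag{2.12}$$
Also, the lower bound in (2.10) and $|b'-b|=o(\sqrt n)$ give, for every $\tilde b$,
$$\bar x\cdot(\tilde b-b)\le n\big(F(\tilde b)-F(b)\big)+o(n).\tag{2.13}$$

*Step 3: positivity of $D-J$.* Fix $t>0$ and let $\Pi$ be the spectral projection of $D-J$ on $(-\infty,-t]$. Write $b=b_0+b_1$, with independent Gaussian summands and $b_0$ isotropic of variance $\eta_0=\min_p\eta_p$. Given $J$, the vector $\tilde b=b-2\Pi b_0$ has the same law as $b$. Thus $F(\tilde b)-F(b)\to0$, and (2.13) gives $\bar x\cdot\Pi b_0\ge-o(n)$ w.h.p.

On the event (2.12), up to an event of vanishing probability,
$$\bar x\cdot\Pi b_0\le\eta_0\operatorname{tr}\big(\Pi(D-J)^{-1}\big)+C\delta n/t\le-c\operatorname{rank}\Pi+C\delta n/t,$$
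where the inverse is taken on the range of $\Pi$. So $\operatorname{rank}\Pi\le C\delta n/t$ with probability bounded away from zero. The spectral distribution concentrates and $\delta,t$ are arbitrary, so Lemma 2(b) applies. It gives stable vectors $\chi(t)$, which increase as $t\downarrow0$ by Lemma 2(a).

*Step 4: identification.* The matrix $R_t=(D+t-J)^{-1}$ has norm at most $2/t$ w.h.p. On the event (2.12) with $\delta=t$,
$$\bar x=R_tb+tR_tu,\qquad|u|\le C\sqrt n .$$
Hence $|R_tb|\le C\sqrt n$, with $C$ independent of $t$. Since $|R_tb|^2=\sum_p|R_t\Pi_pb|^2+o(n)$ w.h.p., the same bound holds for each $R_t\Pi_pb$. It follows that
$$n^{-1}\bar x\cdot\Pi_pb=\eta_p\chi_p(t)+O(t)+o(1).$$
On the other hand, (2.13) with $\tilde b=b\pm\delta\,\Pi_pb$ and $\delta\downarrow0$ shows that the left side tends in probability to $2\eta_p\partial_pf_G(\eta)$. Therefore $\chi(t)\uparrow2\nabla f_G(\eta)$. ∎

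A stable vector may be far from constant. Averaging over the symmetry group compares it with a constant one.

**Lemma 3.** Let $\chi\in(0,1]^V$ be stable and $\lambda=\|T\|$. Then $\lambda\le2/\sqrt\alpha$ and
$$\alpha\int\varphi\big((\beta a-\beta+\lambda)_+\big)^2\,\nu(da)<1.\tag{2.14}$$

*Proof.* We have $1>S_{pp}\ge\alpha T_{pp}^2\ge\alpha(\beta\chi_p/2)^2$ and $\lambda\le\beta\max_p\chi_p$. This gives the first bound.

Let $v\ge0$ satisfy $Tv=\lambda v$ and $|v|^2=K$. With $\theta$ uniform in the symmetry group, define
$$\mathcal L(Y)_{pp'}=\mathbb E_\theta\big[v_{\theta p}\,v_{\theta p'}\,Y_{\theta p,\theta p'}\big].$$
By transitivity, $\mathcal L$ is a positive linear map that fixes the identity, and $\mathbb E_\theta[v_{\theta p}v_{\theta p'}]\le1$.

The symmetric matrix $B-\mathcal L(T)$ has nonnegative entries and row sums $\beta-\lambda$. So $\mathcal L(T)\succeq B-(\beta-\lambda)$, and also $\mathcal L(T)\succeq0$. Choi's inequality [11] states that $\mathcal L(Y^{-1})\succeq\mathcal L(Y)^{-1}$ for such maps and $Y\succ0$. With $Y=1-T$ it gives $\mathcal L(\varphi(T))\succeq\varphi(\mathcal L(T))$. By Cauchy–Schwarz,
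$$K>v\cdot Sv\ge\alpha\sum_{p,p'}\big(\mathcal L(\varphi(T))_{pp'}\big)^2\ge\alpha\operatorname{tr}\varphi(\mathcal L(T))^2 .$$
Monotonicity of eigenvalues now yields (2.14). ∎

**Proposition 3.** (a) If $\alpha>\pi^2$, all magnetizations vanish.

(b) Let $y,\varepsilon>0$ and $\tau\le\tau_0(y,\varepsilon)$, and assume $\alpha I(y\tau)\ge1+\varepsilon$. Whenever $\max_p|m_p|^2\le3\tau$,
$$\Psi(m)\le f(0)-\tfrac12\Big(y\tau-\tfrac13\max_p|m_p|^2-C\tau^2\Big)\,m\cdot Pm,\tag{2.15}$$
with $C$ universal. If $y>1$, all magnetizations vanish.

*Proof.* For $h=Bm$ we have $\sum_p\chi_p|h_p|^2\le\|T\|\,m\cdot Bm$. Lemma 1, Proposition 2 and Lemma 3 thus give
$$\Psi(m)\le f(0)-\tfrac12\big(1-\pi/\sqrt\alpha\big)\,m\cdot Bm .$$
Since $A\ge f(0)$, item 2 of Proposition 1 with $h=Bm$ forces $Bm$ to be arbitrarily small. Items 1 and 3 then prove (a).

For (b), put $\lambda=1-y\tau$ in (2.14). For $a\ge\sqrt\tau$, the integrand is $1+O(\sqrt\tau)$ times that of $I(y\tau)$ in (2.2). Smaller $a$ contribute $O(\tau)$ to $I(y\tau)$, which is bounded below by (2.3). So (2.14) fails for all $\lambda\ge1-y\tau$ when $\tau$ is small. Hence $\|T\|<1-y\tau$ for every stable $\chi\le1$.

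Proposition 2 and the second bound in (2.5) now give (2.15), because $\sum_p|h_p|^4\le\beta^4\max_p|m_p|^2\,m\cdot Pm$. If $y>1$, we conclude as in (a), using $m_*^2<3\tau$. ∎

## 3 The pressure near the critical temperature

We bound the pressure from above in Sec. 3.1 and from below in Sec. 3.2. In Sec. 3.3 we match the two bounds at order $\tau^2$. The constants $C$ and $O(\tau^j)$ are universal in this section.

### 3.1 Upper bound

**Definition 7.** For $\chi$ with $\|T\|<1$, let
$$W(\chi)=\frac12\sum_p\big((1-\chi_p)D_p(\chi)+\log\chi_p\big)-\frac\alpha2\log\det(1-T).\tag{3.1}$$
For the constant vector $\chi=(1-s)/\beta$ we write $W(\chi)=Kw(s)$. Differentiation gives
$$w'(s)=\frac{(\tau+s)(1-\alpha I(s))}{2(1-s)^2}.\tag{3.2}$$

**Remark 2.** The RS expression of [1] has one scalar factor for each group of hidden units where (3.1) has a determinant. It leaves out the correlations between neighbouring groups, which are tied to their common layer by the same patterns. In our normalization the scalar factor is $1-\beta\chi/2$. It stays away from zero at $\beta=1$, so it does not detect the divergence of $I$.

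**Proposition 4.** For every stable $\chi$ and every $\eta$, we have $f_G(\eta)\le W(\chi)+\frac12\chi\cdot\eta$.

*Proof.* Move $\mathbb E_O$ inside the logarithm in (2.9). Then $x$ is uniform on a product of spheres of radius $\sqrt n$, on which
$$x\cdot Jx=n\sum_pD_p-x\cdot(D-J)x,\qquad D=D(\chi).$$
Thicken each sphere to a shell of unit width, whose volume is $(2\pi e)^{n/2}e^{o(n)}$, and extend the integral to $\mathbb R^{Kn}$. This gives, w.h.p.,
$$F(b)\le\frac12\sum_p(D_p-1)-\frac1{2n}\log\det(D-J)+\frac{b\cdot Rb}{2n}+o(1).$$
Lemma 2(a) evaluates the right side. ∎

The functional $W$ is nonlocal. We bound it by a local one plus a gradient term, whose numerical coefficient will matter.

**Lemma 4.** Let $\tau$ be smaller than a universal constant. Let $0<s_-\le s_p\le2\tau$ for all $p$, with $\alpha I(s_-)<1$. Then $\chi_p=(1-s_p)/\beta$ is stable and
$$W(\chi)\le\sum_pw(s_p)+\Big(\tfrac38\alpha|I'(2\tau)|+C\Big)\mathcal E(s).$$

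*Proof.* Stability holds because the entries of $T$ and $S$ increase with $\chi$. Put $x_p=-\log\chi_p$ and expand (3.1) over closed walks $\omega=(\omega_1,\dots,\omega_k)$, with weight $P(\omega)=\prod_jP_{\omega_j\omega_{j+1}}$. Apart from the local term $\frac12\sum_p(\chi_p^{-1}-1+\log\chi_p)$, we get
$$\frac\alpha2\sum_{k\ge1}\frac1k\sum_\omega P(\omega)\,\Gamma(\omega),\qquad\Gamma(\omega)=\beta^ke^{-k\bar x}\Big(1+\sum_j(e^{x_{\omega_j}}-1)\Big).$$
Here $\bar x$ is the mean of $x$ along $\omega$. Let $\operatorname{Var}_\omega$ be the corresponding variance.

For constant $x$, $\Gamma$ equals $\psi_k(x)=\beta^ke^{-kx}(1+k(e^x-1))$. In general,
$$\Gamma(\omega)\le\psi_k(\bar x)+Ck(1-s_-)^k\operatorname{Var}_\omega .$$
For $e^x\ge\beta$ we have
$$\psi_k''(x)=-k(k-1)\beta^ke^{-kx}\big(1-(k-1)(e^x-1)\big)\ge-k^2\big(1-(k-1)\tau\big)_+ .$$
Taylor's formula around $\bar x$ therefore gives
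$$\Gamma(\omega)\le\frac1k\sum_j\psi_k(x_{\omega_j})+\Big(\frac{k^2}2\big(1-(k-1)\tau\big)_++Ck(1-s_-)^k\Big)\operatorname{Var}_\omega .$$
The first term, together with the local term, sums to $\sum_pw(s_p)$.

Since $P^l$ is positive semidefinite with constant diagonal, $(P^l)_{pp'}\le r_l$. Also $1-P^j\preceq j(1-P)$. Hence
$$\sum_\omega P(\omega)\operatorname{Var}_\omega=\frac1{2k}\sum_{j=1}^{k-1}\sum_{p,p'}(P^j)_{pp'}(P^{k-j})_{pp'}(x_p-x_{p'})^2\le\frac2k\sum_{1\le j\le k/2}j\,r_{k-j}\,\mathcal E(x).$$
Put $l=k-j$ and sum over $1\le j\le l$ to obtain
$$W(\chi)-\sum_pw(s_p)\le\alpha\sum_{l\ge1}r_l\Big(\frac{l(l+1)}4(1-l\tau)_++Cl(1-s_-)^l\Big)\mathcal E(x).$$

The inequality $(1-z)e^{2z}\le e/2$ gives $(1-l\tau)_+\le(\frac e2+O(\tau))(1-2\tau)^{l-1}$. Write $l(l+1)=l(l-1)+2l$ and use
$$|I'(2\tau)|=\sum_ll(l-1)r_l(1-2\tau)^{l-1},\qquad\alpha\sum_ll\,r_l(1-s_-)^l\le\alpha+2\alpha I(s_-)\le C .$$
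Finally, $\mathcal E(x)\le(1+O(\tau))\mathcal E(s)$ and $e/8<3/8$. ∎

### 3.2 Lower bound

We use a second moment conditional on a trial magnetization, in the spirit of [5]. The hidden variables are restricted to a typical set, as is done for spiked matrices in [14].

**Proposition 5.** Let $\varepsilon>0$, $\tau\le\tau_0(\varepsilon)$, $0<s\le2\tau$ and $\alpha I(s)\le1-\varepsilon$. Put $\chi=(1-s)/\beta$ and $q=1-\chi$, and define $h>0$ by $h^2\chi^2=q(1-\alpha I(s))$. For the constant one-pattern profile $h/\beta$,
$$A\ge\Psi(h/\beta)\ge K\Big(w(s)-\frac{sh^2}2+\frac{h^4}6-C\tau^3\Big).$$

*Proof.* It suffices to show that $f(h)\ge K(w(s)+h^2\chi/2+h^4/6-C\tau^3)$. After sign changes, which preserve the law of $J$, the field is $h\mathbf 1$. The constant vector $\chi$ is stable. Both $\alpha$ and $\alpha G_{pp}$ are bounded, by (2.3) and Cauchy–Schwarz.

*Step 1: the trial magnetization.* Let $D=D(\chi)$ and $v=h(D-J)^{-1}\mathbf 1$. Rotation invariance and Lemma 2(a) give
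$$n^{-1}\mathbf 1\cdot v^p\to h\chi,\qquad n^{-1}|v^p|^2\to\frac{h^2\chi^2}{1-\alpha I(s)}=q .$$
Consequently $n^{-1}(\frac12v\cdot Jv+h\mathbf 1\cdot v)\to K(Dq+h^2\chi)/2$. By invariance under the rotations fixing $\mathbf 1$, the empirical law of the entries of $v^p$ tends to a Gaussian. Its second moment is $q\le3\tau$ and its fourth moment is $3q^2-2h^4\chi^4$.

Replace the resolvent by a polynomial in $J$, which is possible to any accuracy thanks to the gap. Then clip the entries to $[-\frac12,\frac12]$, and call the result $c$. Clipping costs an error exponentially small in $1/\tau$. So the above limits hold for $c$ up to $O(\tau^3)$ per module.

Let $\mathbb P_c$ be the product law on spins with mean $c$. Its relative entropy with respect to the uniform law is
$$\sum_i\Big(\frac{c_i^2}2+\frac{c_i^4}{12}+O(c_i^6)\Big)=Kn\Big(-\frac12\log\chi-\frac{h^4}6+O(\tau^3)\Big).$$

*Step 2: conditioning.* The vectors $c$ and $Jc$ are determined by a number, bounded in $n$, of successive products of $g^p$ and $(g^p)^{\mathsf T}$ with vectors. Condition on these products. There are then subspaces $E\subset\mathbb R^L$ and $E_p\subset\mathbb R^n$ of bounded dimension such that the blocks of the $g^p$ from $E_p^\perp$ to $E^\perp$ are still independent and standard Gaussian. Complete these blocks to standard Gaussian matrices $\tilde g^p:\mathbb R^n\to E^\perp$, independent of the conditioning. Define $\tilde J$ from them, and put $L'=\dim E^\perp$.

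Write $\sigma=c+x$. Let $\mathcal B$ be the set of configurations on which:

- the projection of each $x^p$ on $E_p$ has norm at most $n^{1/4}$;
- $(Jc+h\mathbf 1)\cdot x$, each $|x^p|^2$, and $\log\mathbb P_c(\sigma)$ are within $n^{3/4}$ of their $\mathbb P_c$-means.

Then $\mathbb P_c(\mathcal B)\to1$ by Chebyshev's inequality. On $\mathcal B$ we have $|x^p|^2=n(\chi+O(\tau^3))$. Since $B\succeq0$, we also have $x\cdot Jx\ge x\cdot\tilde Jx-o(n)$ there. By (3.1), Step 1 and concentration of the pressure, it remains to prove that, with probability bounded away from zero,
$$\frac1n\log\int_{\mathcal B}e^{x\cdot\tilde Jx/2}\,d\mathbb P_c\ge-\frac\alpha2\log\det(1-T)-CK\tau^3.\tag{3.3}$$

*Step 3: second moment.* For a $K\times L'$ standard Gaussian matrix $z$,
$$e^{x\cdot\tilde Jx/2}=\mathbb E_z\exp\Big(n^{-1/2}\sum_p(B^{1/2}z)_p\cdot\tilde g^px^p\Big).$$
Write $z=(zz^{\mathsf T}/L')^{1/2}Q$, where $Q$ is uniform subject to $QQ^{\mathsf T}=L'$ and independent of $zz^{\mathsf T}$. Restrict $zz^{\mathsf T}/L'$ to a slowly shrinking neighbourhood of $\Sigma=(1-T)^{-1}$. This event has probability
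$$\exp\Big(-\frac{L'}2\big(\operatorname{tr}(\Sigma-1)-\log\det\Sigma\big)+o(n)\Big).$$
Here $G=B\Sigma$ and $\chi G=\Sigma-1$. Setting $u=G^{1/2}Q$, we find that w.h.p. the integral in (3.3) is at least $(\det\Sigma)^{L'/2}e^{-CKn\tau^3}\,Y$, where
$$Y=\int_{\mathcal B}\mathbb E_Q\exp\sum_p\Big(\frac{u_p\cdot\tilde g^px^p}{\sqrt n}-\frac{|u_p|^2|x^p|^2}{2n}\Big)\,d\mathbb P_c .$$

Averaging over $\tilde g$ gives $\mathbb EY=\mathbb P_c(\mathcal B)\to1$. For independent copies $(x,u)$ and $(x',u')$, with $\rho_p=x^p\cdot x'^p/n$, it gives
$$\mathbb EY^2\le\mathbb E\exp\sum_p\rho_p\,u_p\cdot u'_p .$$
By symmetry $\mathbb E[z\mid Q]=(1+o(1))Q$. So Jensen's inequality lets us replace $Q$ by $(1+o(1))z$, and
$$\mathbb E_{Q,Q'}\exp\sum_p\rho_pu_p\cdot u'_p\le\exp\Big((1+o(1))\frac{L'}2\sum_{p,p'}G_{pp'}^2\rho_p\rho_{p'}\Big)\le\exp\Big((1+o(1))\frac{\alpha I(s)}{2\chi^2}\,n|\rho|^2\Big).$$

By Hoeffding's lemma, the independent variables $\sqrt n\rho_p$ are sub-Gaussian with variance proxy $n^{-1}\sum_i(1+|c_i^p|)^2=1+O(\sqrt\tau)$. Since $\alpha I(s)\le1-\varepsilon$, it follows that $\mathbb EY^2$ is bounded in $n$ when $\tau$ is small. The Paley–Zygmund inequality proves (3.3). ∎

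### 3.3 Near-critical solution

**Definition 8.** A *critical sequence* is a sequence of triples $(P,\alpha,\tau)$ with $\tau\downarrow0$ along which
$$\gamma(y)=\lim\alpha I(y\tau)$$
exists and is finite for every $y>0$. The number of modules may vary along the sequence. For $y\le2$ we set
$$\Theta(y)=(1+y)(1-\gamma(y))_+,\qquad\Omega(y)=\int_0^y\Theta,\qquad U_\gamma(y)=\Omega(y)-\tfrac34y^2 .$$
From now on, $o(\cdot)$ refers to the sequence, the limit $n\to\infty$ having been taken at each term.

**Remark 3.** Suppose that $\tau\downarrow0$ and $\alpha I(\tau)$ stays bounded. By (2.2) and (2.3), the holomorphic functions $y\mapsto\alpha I(y\tau)$ are eventually bounded on each compact subset of $\{\operatorname{Re}y>0\}$. By Montel's theorem, some subsequence is critical, the derivatives converge too, and $\gamma$ is analytic. Thus $\gamma$ is convex and either constant or strictly decreasing. By (2.3), it is positive everywhere unless it vanishes identically.

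**Proposition 6.** Consider a critical sequence with $\gamma(2)<1$. At each term, let $m$ be the profile of Proposition 1 for a sufficiently small $\varepsilon$, and put $\eta_p=|m_p|^2/\tau\in[0,3]$. Then w.h.p.
$$\frac1K\sum_p\Big(\max_{[0,2]}U_\gamma-U_\gamma\big(\tfrac23\eta_p\big)\Big)=o(1),\qquad M=\frac\tau K\sum_p\eta_p+o(\tau),\qquad\mathcal E(m)=o(K\tau^2).\tag{3.4}$$

*Proof.* We take $\varepsilon\le\tau^3$ with $m_*+\varepsilon\le\sqrt{3\tau}$. Let $y_0=\inf\{y>0:\gamma(y)<1\}$ and fix $y_-\in(y_0,2)$. The quantity $\delta=\Omega(y_-)+y_-\Theta(y_-)$ tends to zero as $y_-\downarrow y_0$. By (3.2), there are numbers $w_0$ such that, uniformly on $[y_-,2]$,
$$w(y\tau)=w_0+\tfrac12\tau^2\Omega(y)+o(\tau^2).$$

*Lower bound.* For $y\in[y_-,2]$, Proposition 5 applies with $s=y\tau$ and $h^2=\tau\Theta(y)+o(\tau)$. It gives
$$A/K\ge w_0+\tfrac12\tau^2\big(\Omega(y)-y\Theta(y)+\tfrac13\Theta(y)^2\big)-o(\tau^2).$$
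The bracket is at least $U_\gamma(y)$. At $y=y_-$ it is also at least $-y_-\Theta(y_-)$, while $U_\gamma\le\Omega(y_-)$ on $[0,y_-]$. Hence
$$A/K\ge w_0+\tfrac12\tau^2(\max U_\gamma-\delta)-o(\tau^2).\tag{3.5}$$

*Upper bound.* Let $y_p$ minimize $\Omega(y)-y\eta_p$ on $[y_-,2]$. Thus $\Theta(y_p)=\eta_p$, unless $y_p$ is an endpoint. On this interval, the arithmetic-geometric mean inequality and the convexity of $\gamma$ give
$$\frac{d}{dy}\sqrt\Theta=\frac{(1-\gamma)+(1+y)|\gamma'|}{2\sqrt{(1+y)(1-\gamma)}}\ge\sqrt{|\gamma'(y)|}\ge\sqrt{|\gamma'(2)|}.$$
The left side is also bounded away from zero. So $y_p$ is an $\ell$-Lipschitz function of $\sqrt{\eta_p}$, with $\ell<\infty$ and $\ell^2|\gamma'(2)|\le1$.

Put $s_p=y_p\tau$ and $\chi_p=(1-s_p)/\beta$. Then $\mathcal E(s)\le\tau\ell^2\mathcal E(m)$. Since $\alpha\tau|I'(2\tau)|\to|\gamma'(2)|$, Lemma 4 gives
$$W(\chi)\le\sum_pw(s_p)+\big(\tfrac38+o(1)\big)\mathcal E(m).$$

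Now use item 2 of Proposition 1 with $h=m$, then Lemma 1 and Proposition 4. We have $m\cdot Bm=\beta|m|^2-\beta\mathcal E(m)$ and $\chi_p-2+\beta=-s_p+O(\tau^2)$. The Hebbian energy thus supplies $-\frac\beta2\mathcal E(m)$, which outweighs the term $\frac38\mathcal E(m)$. With $\Delta=\sum_p\big(|m_p|^4-\sum_{\mu\in\mathcal C}(m_\mu^p)^4\big)\ge0$, we obtain
$$A\le Kw_0+\frac{\tau^2}2\sum_p\Big(\Omega(y_p)-y_p\eta_p+\frac{\eta_p^2}3\Big)-\frac\Delta6-\frac{\mathcal E(m)}{10}+o(K\tau^2).\tag{3.6}$$

Minimizing $\Omega(y)-y\eta_p$ on $[0,2]$ instead of $[y_-,2]$ gains at most $\Omega(y_-)$. Testing at $y=\frac23\eta_p$ shows that the bracket in (3.6) is at most $U_\gamma(\frac23\eta_p)+\delta$.

Compare (3.5) with (3.6) and let $y_-\downarrow y_0$. This gives the first and third claims, and $\Delta=o(K\tau^2)$. The second claim follows from item 1 of Proposition 1 and
$$\Delta\ge\sum_p\big(|m_p|^2-\max_{\mu\in\mathcal C}(m_\mu^p)^2\big)^2.\qquad∎$$

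**Remark 4.** Suppose that $\max U_\gamma>0$. By (3.4) and the bound on $\Delta$, almost all modules recall a single pattern, with overlap of order $\sqrt\tau$. The bound on $\mathcal E(m)$ shows that two modules joined by a walk of $O(1/\tau)$ steps typically recall the same pattern. If the spectral gap of $P$ is at least of order $\tau$, one pattern is therefore recalled by almost all modules. On larger graphs we do not exclude that distant regions recall different patterns.

## 4 The storage capacity

We prove the two capacity theorems in Sec. 4.1 and specialize them to the DHN and to lattices in Sec. 4.2.

### 4.1 General architectures

**Definition 9.** For $\tau<1/2$, the *critical load* $\alpha_c=\alpha_c(P,\tau)$ is the supremum of the $\alpha$ for which
$$\max_{0\le s\le2\tau}\int_0^s\Big[(\tau+t)\big(1-\alpha I(t)\big)_+-\tfrac32t\Big]dt>0.\tag{4.1}$$

Condition (4.1) holds for all $\alpha<\alpha_c$. Along a critical sequence, the integral at $s=y\tau$, divided by $\tau^2$, converges uniformly to $U_\gamma(y)$.

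**Theorem 1.** For every $\varepsilon>0$ there is $\delta>0$ with the following property. For every $\delta'>0$ there is $\tau_0>0$ such that, for all $\tau\le\tau_0$ and every architecture:

(a) if $\alpha\le(1-\varepsilon)\alpha_c$, then $M\ge\delta\tau$ w.h.p.;

(b) if $\alpha\ge(1+\varepsilon)\alpha_c$, then $M\le\delta'\tau$ w.h.p.

If $\tau_0$ is allowed to depend on $K$, then in case (b) all magnetizations vanish.

*Proof.* If a claim fails, it fails along a sequence with $\tau\downarrow0$, and with $\delta\downarrow0$ in case (a). We may pass to subsequences.

(a) The load $\tilde\alpha=\alpha/(1-\varepsilon/2)$ makes the integral in (4.1) positive at some $s$. This forces $\tilde\alpha I(s)<1$, and hence $\tilde\alpha I(2\tau)<1$. By (2.3) and Remark 3 we may assume that the sequence is critical, with $\gamma(2)<1$, and that $s/\tau\to y$.

We claim that $\max U_\gamma>0$. If $y=0$ or $\gamma\equiv0$, then $\gamma\le1-\varepsilon/2$ everywhere, so $U_\gamma>0$ just to the right of zero. Otherwise $\tilde\gamma=\gamma/(1-\varepsilon/2)$ exceeds $\gamma$ everywhere, and $U_{\tilde\gamma}(y)\ge0$. Then $\tilde\gamma<1$ on part of $(0,y)$, so $U_\gamma(y)>U_{\tilde\gamma}(y)\ge0$.

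Thus the maximizers of $U_\gamma$ stay away from zero. Proposition 6 gives $M\ge c\tau$ w.h.p. for some $c>0$, a contradiction.

(b) If $\alpha I(\tau)\to\infty$, Proposition 3(b) applies with $y=2$. Otherwise we may assume that the sequence is critical. With $\tilde\gamma=\gamma/(1+\varepsilon/2)$ we have $U_{\tilde\gamma}\le0$ on $[0,2]$. Hence $\tilde\gamma(0+)\ge1$, and so $\gamma(0+)>1$.

If $\gamma(2)\ge1$, then $\gamma(3/2)>1$ by Remark 3, and Proposition 3(b) applies again. If $\gamma(2)<1$, then $U_\gamma<0$ on $(0,2]$, because $U_\gamma(y)\ge0$ would give $U_{\tilde\gamma}(y)>0$ as above. Proposition 6 then gives $K^{-1}\sum_p\eta_p\to0$ and $M=o(\tau)$.

If $K$ is fixed, this last case also gives $\max_p|m_p|^2=o(\tau)$. Choose $y>0$ with $\gamma(y)>1$. The bracket in (2.15) is then at least $y\tau/2$ for the profile of Proposition 1, and all magnetizations vanish as in Proposition 3. ∎

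**Theorem 2.** There are universal constants $c,C>0$ such that, for every architecture and every $\beta=1+\tau>1$, with $I_\beta=I(\min(\tau,\frac12))$:

(a) if $\alpha I_\beta\le c$, then $M\ge m_*^2/2$ w.h.p.;

(b) if $\alpha I_\beta\ge C$, then all magnetizations vanish.

*Proof.* (b) For $\tau$ below a universal $\tau_0<1/2$, the condition $\alpha I(\tau)\ge5$ gives $\alpha I(2\tau)\ge1.1$ by (2.3), and Proposition 3(b) applies. For $\tau>\tau_0$ we have $\alpha\ge C\tau_0^2$. This exceeds $\pi^2$ for large $C$, and Proposition 3(a) applies.

(a) A sequence with $\tau\to0$ and $\alpha I(\tau)\to0$ is critical with $\gamma\equiv0$. Then $U_\gamma(y)=y-y^2/4$ is maximal only at $y=2$, and Proposition 6 gives $M\sim3\tau\sim m_*^2$. By contradiction, (a) holds for some $c$ and all $\tau$ below a universal $\tau_1$.

For $\tau\ge\tau_1$ we have $\alpha\le16c$, and we use the classical small-load argument of [7]. For $u\in\mathbb R^L$ let
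$$\Lambda(u)=\beta^{-1}\mathbb E\log\cosh(\beta u\cdot\zeta)-\tfrac12|u|^2 .$$
Since $t\mapsto\log\cosh(\beta\sqrt t)$ is concave, $\Lambda\le\Lambda_*:=\Lambda(m_*e_1)$.

There is $c_0=c_0(\tau_1)>0$ such that $\Lambda(u)\le\Lambda_*-c_0$ whenever $|u|\le3$ and $\max_\mu u_\mu^2\le0.9\,m_*^2$. Otherwise, take a limit of the laws of $u\cdot\zeta$, which are uniformly sub-Gaussian, and of $\beta\in[1+\tau_1,\infty]$. Strict concavity, which persists for $\sqrt t$ at $\beta=\infty$, forces the limit variable to have constant modulus $m_*$. This contradicts
$$\operatorname{Var}\big((u\cdot\zeta)^2\big)\ge2|u|^2\big(|u|^2-\max_\mu u_\mu^2\big).$$

As $P\preceq1$, the Gibbs weight is at most $\prod_p\exp(\frac{\beta n}2\sum_\mu(m_\mu^p)^2)$. For small $\alpha$, w.h.p. the magnetization vector of each module lies in the ball of radius $3$ for all $\sigma$. Cover this ball by a $\rho$-net of at most $(9/\rho)^L$ points, and linearize each square at the nearest point $u$. The average of $\beta^{-1}\log\cosh(\beta u\cdot\xi_i^p)$ over $i$ exceeds its mean by $\rho$ with probability at most $e^{-c'\rho^2n}$, where $c'$ is universal.

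Take $\rho$ small and then $\alpha$ small, both in terms of $\tau_1$. Then w.h.p. the configurations in which at least $K/3$ modules have $\max_\mu(m_\mu^p)^2\le0.8\,m_*^2$ have total weight at most $2^K\exp(\beta nK(\Lambda_*-c_0/4))$. Keeping one pattern and linearizing at $m_*$ gives $Z\ge e^{\beta nK\Lambda_*}$. Hence $M\ge\frac23\cdot0.8\,m_*^2>m_*^2/2$ w.h.p. ∎

### 4.2 Depth and dimension

For $b\ge0$, let $\kappa_b$ be the supremum of the $a>0$ such that $\max_{[0,2]}U_\gamma>0$ for $\gamma(y)=ay^{-b}$. Then $\kappa_0=1$, and numerically $\kappa_{3/2}\approx0.176$ and $\kappa_2\approx0.148$. If $\tau\downarrow0$ and $I(y\tau)/I(\tau)\to y^{-b}$ for all $y>0$, then
$$\alpha_c\sim\kappa_b/I(\tau).\tag{4.2}$$
The lower bound follows from the uniform convergence noted after Definition 9. The upper bound follows from the claim in the proof of Theorem 1(a).

**Corollary 1.** For a fixed irreducible architecture, $\alpha_c\sim\kappa_2K\tau^2$ as $\tau\downarrow0$. In particular, consider the Hopfield model with fixed $\varepsilon>0$ and $\tau$ small. A pattern is retrieved if $\alpha\le(1-\varepsilon)\kappa_2\tau^2$, and all magnetizations vanish if $\alpha\ge(1+\varepsilon)\kappa_2\tau^2$.

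*Proof.* The eigenvalue $1$ is simple, so $I(s)\sim1/(Ks^2)$. Apply (4.2) and Theorem 1. ∎

Since $\kappa_2^{-1/2}\approx2.6$, this is the retrieval boundary predicted in [3].

**Corollary 2.** For the ring of $K$ layers, $1/I(\tau)$ is within universal constants of $\min(K\tau^2,\tau^{3/2})$ for all $\tau\le1/2$. As $\tau\downarrow0$,
$$\alpha_c\sim\kappa_2K\tau^2\quad\text{if }K^2\tau\to0,\qquad\qquad\alpha_c\sim2\kappa_{3/2}\,\tau^{3/2}\quad\text{if }K^2\tau\to\infty .$$
For the open chain, let $\tau\downarrow0$ with $K\tau^2\to\infty$, and let $\alpha=a\tau^{3/2}$ with $a$ fixed. If $a<2\kappa_{3/2}$, then w.h.p. $M\ge\delta\tau$ for some $\delta=\delta(a)>0$. If $a>2\kappa_{3/2}$, then w.h.p. $M=o(\tau)$.

*Proof.* The eigenvalues of the ring are $\cos^2(\pi j/K)$, so $I(s)\asymp1/(Ks^2)+s^{-3/2}$ for $s\le1/2$. If $K^2s\to0$, the term $j=0$ dominates. If $s\to0$ and $K^2s\to\infty$, then
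$$I(s)\sim\frac1\pi\int_{\mathbb R}\frac{du}{(s+u^2)^2}=\frac1{2s^{3/2}}.$$
Now apply (4.2).

For the open chain, deleting one bond changes $f$ by $O(1)$. It also changes $\Psi(m)$ and $m\cdot Bm$ by $O(1)$ on profiles with bounded entries. We only used lower bounds on $A$ coming from the zero profile and from the constant profiles of Proposition 5. So the profile given by Proposition 1 for the chain satisfies the inequalities used for the ring, up to an error $O(1)=o(K\tau^2)$.

The proof of Proposition 6 is therefore unchanged. Where Proposition 3(b) was used with $y>1$, (2.15) now gives $m\cdot Pm=O(1/\tau)=o(K\tau)$, and items 1 and 3 of Proposition 1 give $M=o(\tau)$. The proofs of Theorem 1(a) and (b) thus apply. ∎

**Corollary 3.** Let $P$ be the lazy simple random walk on the torus $(\mathbb Z/\ell)^d$. If $\ell\to\infty$ and then $\tau\downarrow0$,
$$\alpha_c\sim\begin{cases}\dfrac{(\pi/d)^{d/2}\,\kappa_{2-d/2}}{\Gamma(2-d/2)}\;\tau^{2-d/2},&d\le3,\\[3mm]\dfrac{\pi^2}{16\log(1/\tau)},&d=4,\\[3mm]1/I_d,&d\ge5.\end{cases}$$
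Here $I_d<\infty$ is the expected number of pairs of positive times at which two independent lazy walks on $\mathbb Z^d$, started at the origin, occupy the same site.

*Proof.* As $\ell\to\infty$, $I(s)$ tends to the series $\sum_l(l-1)r_l(1-s)^l$ for $\mathbb Z^d$, where $r_l\sim(d/\pi l)^{d/2}$. As $s\downarrow0$, this series is asymptotic to $(d/\pi)^{d/2}\Gamma(2-d/2)s^{d/2-2}$ for $d\le3$ and to $16\pi^{-2}\log(1/s)$ for $d=4$. It converges to $I_d$ for $d\ge5$. Apply (4.2). ∎

## 5 Conclusions

For wide modules on a lazy, symmetric, vertex-transitive architecture, the intersection number of two killed random walks controls the equilibrium capacity. It fixes the capacity up to universal constants at every temperature below the critical one. Through the rule (4.1), it also fixes the exact asymptotic threshold for overlaps of order $\sqrt\tau$ as the critical temperature is approached. For the periodic DHN near that temperature, capacity grows linearly with depth up to a depth of order $\tau^{-1/2}$ and then saturates. The gain over a single layer is a factor of order $\tau^{-1/2}$.

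Several questions remain open. We have not treated unequal widths or the larger capacity of metastable retrieval states. Away from the critical temperature the constants are not determined. Finally, when the number of modules diverges and the load lies between $(1+\varepsilon)\alpha_c$ and $C/I(\tau)$, we prove in general only that $M=o(\tau)$, and not that all magnetizations vanish.
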